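\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smce}{\mathsf{smCE}}
\newcommand{\demc}{\mathsf{dEMC}}
\newcommand{\dce}{\mathsf{dCE}}
\newcommand{\lce}{\underline{\mathsf{dCE}}}
\newcommand{\uce}{\overline{\mathsf{dCE}}}
\newcommand{\rce}{\overline{\mathsf{dCE}}_{\mathrm{rand}}}
\newcommand{\Sm}{\mathsf{Smooth}}
\newcommand{\Lazy}{\mathsf{Lazy}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\ind}{\mathbf{1}}

\title{The Price of Smooth Calibration When Forecasts Are Revised}
\author{Claude}
\date{Autonomous unpublished manuscript}

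\begin{document}
\maketitle

\begin{abstract}
For a single forecast, smooth calibration obeys a square-root law. A predictor with smooth calibration error $\eps$ is within $O(\sqrt\eps)$ of a calibrated post-processing, and adding noise to it gives every decision maker regret $O(\sqrt\eps)$. But most forecasts are revised, and their users see every revision and choose when to act. We determine what replaces the square root for a stream of $T$ forecasts of one event, where being calibrated means being a martingale. For $T\ge\eps^{-2}$ and $\eps\log T\le 1$, the answer is as follows.
\begin{itemize}
\item One online smoothing rule, which needs no data, moves the stream by $O((\eps\log T)^{1/3})$ and gives regret of the same order in every bounded sequential decision problem, including optimal stopping. No rule does better, even if it knows the distribution. We obtain matching bounds for shorter horizons too.
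\item Smooth calibration error still controls the distance to calibration, but the worst-case upper distance is $(\eps\log T)^{1/4}$, up to a factor logarithmic in this quantity. With private randomness the exponent is $1/3$. So noise and random bucketing, which are interchangeable for one forecast, have different power for streams.
\item From predictions and labels alone, the true distance to calibration can be approximated to within this quartic gap using a number of samples polynomial in $T$ for fixed $\eps$. No number of samples achieves a better exponent or removes the dependence on $T$.
\end{itemize}
\end{abstract}

\section{Introduction}

Consider a forecaster who announces probabilities $p_1,\dots,p_T$ for an event $y\in\{0,1\}$ as evidence accumulates. The event may be rain on a given day, the deterioration of a patient, or the success of a long chain of reasoning. A user of these forecasts remembers the earlier ones and decides when to act. The forecasts can be taken at face value if
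\[
\E[y\mid p_1,\dots,p_t]=p_t\qquad\text{for every }t,
\]
that is, if $p_1,\dots,p_T,y$ is a martingale. This is the standard notion of calibration for revised forecasts \cite{AR21,FS21,WF26}.

Real forecasts are only approximately calibrated. For $T=1$, the consequences are well understood through the \emph{smooth calibration error} of Kakade and Foster \cite{KF08}. This error approximates the distance to calibration within a quadratic factor \cite{BGHN23}, and a predictor with small error can be trusted by all decision makers once a little noise is added to it \cite{HWY25,GSTT26}.

These results do not carry over round by round. Let $y$ be a fair bit and let $p_t=1/2+\eps(2y-1)$ for all $t$. This stream is $\eps$-close to the calibrated stream that always says $1/2$. If we add fresh noise in each round, an observer who averages $O(1/\eps^2)$ rounds learns $y$, while the published forecasts remain near $1/2$. Adding the same noise in every round fails too: if we change $p_1$ to $1/2$, the first revision gives $y$ away. Smoothing must hide small errors from someone who sees the whole history. This raises two questions:
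\begin{itemize}
\item Can a smoothly calibrated stream be made trustworthy online, and at what cost?
\item If a stream is close to some martingale, is it close to one that can be computed from it?
\end{itemize}
We answer both, with the optimal exponents and the optimal dependence on $T$.

\subsection{Preliminaries}

We extend the prediction-label distributions of Gopalan, Stavropoulos, Talwar and Tankala \cite{GSTT26} to streams. We write $p_{\le t}=(p_1,\dots,p_t)$, and $[\,\cdot\,]_a^b$ for projection onto $[a,b]$. The notation $\lesssim$ hides an absolute constant, and $\log$ has base $2$.

\begin{definition}[Stream PLD]
A \emph{stream prediction-label distribution (PLD)} is a distribution $\mu$ of pairs $(p,y)\in[0,1]^T\times\{0,1\}$. It is \emph{calibrated} if $\E[y\mid p_{\le t}]=p_t$ for all $t$. We write $W(\mu,\nu)$ for the earth mover's distance under the metric $\|p-q\|_\infty+|y-y'|$.
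\end{definition}

We use the maximum over rounds because the user picks the round that matters. A map $w$ on streams is \emph{online} if $w_t(p)$ depends only on $p_{\le t}$. An \emph{online post-processing} publishes $z=\kappa(p,\omega)\in[0,1]^T$, where the seed $\omega$ is independent of everything else and each $\kappa(\cdot,\omega)$ is online. It is \emph{deterministic} if it ignores $\omega$.

\begin{definition}[Smooth Calibration Error]
\[
\smce(\mu)=\sup_w\ \E_{(p,y)\sim\mu}\sum_{t=1}^T w_t(p)(y-p_t),
\]
where $w$ ranges over online maps with $\|w(p)\|_1\le1$ and $\|w(p)-w(q)\|_1\le\|p-q\|_\infty$ for all $p,q$.
\end{definition}

For $T=1$ this is the usual definition. In general, the test may bet at a time of its choosing, as long as the bet varies smoothly with the stream.

\begin{definition}[Distances to Calibration]
The \emph{earth mover's distance to calibration} $\demc(\mu)$ is the infimum of $W(\mu,\nu)$ over calibrated $\nu$. The following are infima of $\E\|p-q\|_\infty$ over streams $q$ such that $(q,y)$ is calibrated, where $(p,y)\sim\mu$.
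\begin{itemize}
\item For the \emph{lower distance} $\lce(\mu)$, the stream $q$ may have any joint distribution with $(p,y)$.
\item For the \emph{randomized upper distance} $\rce(\mu)$, it is an online post-processing of $p$.
\item For the \emph{upper distance} $\uce(\mu)$, it is a deterministic online post-processing of $p$.
\item If $p_t$ is computed from features $x_{\le t}$, then for the \emph{true distance} $\dce$, each $q_t$ is a function of $x_{\le t}$.
\end{itemize}
\end{definition}

The true distance lies between $\lce$ and $\uce$. Moreover,
\begin{equation}\label{eq:chain}
\tfrac12\smce(\mu)\le\demc(\mu)\le\lce(\mu)\le\rce(\mu)\le\uce(\mu).
\end{equation}
Only the first inequality needs proof, and the argument of \cite{GSTT26} applies. Couple $(p,y)$ with a calibrated $(q,y')$. Then $\sum_tw_t(q)(y'-q_t)$ has mean zero, and it differs from $\sum_tw_t(p)(y-p_t)$ by at most $2\|p-q\|_\infty+|y-y'|$.

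\begin{definition}[Sequential Task]
In a \emph{sequential task}, a decision maker sees a published stream $z$, takes an action $a_t$ in each round, and pays $\sum_t\ell_t(a_{\le t},z_{\le t},y)$. We require $\sum_t\max_y|\ell_t(a_{\le t},z_{\le t},y)|\le1$ for all $a$ and $z$. A \emph{policy} $\rho$ is an online map from $z$ to $a$, and $\ell(\rho,z,y)$ denotes its total loss. Its \emph{forecast loss} is
\[
\hat\ell(\rho,z)=\sum_t\ \E_{\tilde y\sim\Ber(z_t)}\ell_t(\rho(z)_{\le t},z_{\le t},\tilde y).
\]
A policy is \emph{trusting} if it minimizes $\E\hat\ell(\rho,z)$. This depends on the law of $z$ but not on the labels.
\end{definition}

One example is optimal stopping, where the decision maker pays to wait and eventually commits to an action. Another is a bounded proper loss charged at a stopping time of $z$; there, reporting $a_t=z_t$ is a trusting policy. If $(z,y)$ is calibrated, then $\E\ell=\E\hat\ell$ for every policy, so trusting policies are optimal. This is the sequential form of the guarantee of Foster and Vohra \cite{FV98}.

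\subsection{Prior Work}

\subsubsection{A Single Forecast}
B{\l}asiok, Gopalan, Hu and Nakkiran \cite{BGHN23} introduced the lower, true and upper distances. For $T=1$, they proved that $\lce=\Theta(\smce)$ and $\uce\le4\sqrt{\lce}$, and that predictions and labels determine the true distance only up to this quadratic gap. B{\l}asiok and Nakkiran \cite{BN24} and Hartline, Wu and Yang \cite{HWY25} showed that noise turns small smooth calibration error into small expected calibration error. The latter use differential privacy, and they obtain an \emph{omniprediction} guarantee in the sense of \cite{GKRSW22}.

Our starting point is \cite{GSTT26}, which proves $\lce=\demc$ for $T=1$, together with the following result.

\begin{theorem}[\cite{GSTT26}]\label{thm:gstt}
Let $T=1$, and let $(p,y)\sim\mu$ and $(q,y')\sim\nu$ have the same label marginal. Let $\sigma\in(0,1]$ and let $u$ be uniform on $[-\sigma,\sigma]$. For every proper loss $\ell$ with values in $[-1,1]$ and every $\kappa:[0,1]\to[0,1]$,
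\[
\E\ell([p+u]_0^1,y)-\E\ell(\kappa([q+u]_0^1),y')\lesssim\sigma+\frac1\sigma\bigl(\smce(\mu)+W(\mu,\nu)\bigr).
\]
\end{theorem}

\subsubsection{Streams of Forecasts}
Diagnostics for the martingale property of forecasts are developed in \cite{AR21,FS21,WF26}, and \cite{FS21} also gives a filter that reduces excess volatility. Work on adapted optimal transport studies the fact that sequential decision problems are discontinuous in $W$. It bounds adapted distances by ordinary ones after adding noise, or under regularity assumptions on the process \cite{BLPW24,AHP25}, and it uses smoothing to test martingale pairs \cite{BWZZ24}. We assume no regularity, and our concern is the dependence on the horizon. We know of no earlier result that compares the upper and lower distances for streams with subpolynomial dependence on $T$, or that exhibits a gap worse than quadratic.

\subsection{Our Results}

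Let $\eps$ bound the smooth calibration error.
\begin{itemize}
\item We extend Theorem~\ref{thm:gstt} to streams and to all sequential tasks. We show that the resulting bound is optimal up to a constant for every horizon beyond an absolute constant. The cost is $T^{1/4}\sqrt\eps$ up to $T=\eps^{-2/3}$, and $(\eps\log(2T\eps^{2/3}))^{1/3}$ from then on, until it reaches a constant.
\item We show that smooth calibration error controls every distance in \eqref{eq:chain}. For long streams, the quadratic gap of \cite{BGHN23} becomes cubic for $\rce$ and quartic for $\uce$. At $T=2^{1/\eps}$, a stream can be $\eps$-close to a martingale and yet $\Omega(1)$-far from all of its calibrated post-processings.
\item We show that the quartic gap is also the limit for estimating the true distance from predictions and labels.
\end{itemize}

\section{Technical Overview}

We now state the results formally and explain the ideas behind them. The proofs are self-contained.

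\subsection{Omniprediction From Smooth Calibration}

For $\sigma\in(0,1]$, define
\[
L_T(\sigma)=\begin{cases}\sqrt T/\sigma&\text{if }T\le\sigma^{-2},\\ \log(1+T\sigma^2)/\sigma^2&\text{otherwise.}\end{cases}
\]
This function is continuous and decreasing in $\sigma$, and $1\le L_T(\sigma)\le\log(2T)/\sigma^2$. It takes the place of $1/\sigma$ in Theorem~\ref{thm:gstt}.

\begin{theorem}\label{thm:omni}
For every $T$ and $\sigma\in(0,1]$ there is an online post-processing $\Sm_\sigma$ with the following properties. Let $(p,y)\sim\mu$ and $(q,y')\sim\nu$ for arbitrary stream PLDs $\mu,\nu$, and let $z=\Sm_\sigma(p)$ and $z'=\Sm_\sigma(q)$. Then
\begin{equation}\label{eq:move}
\E\|z-p\|_\infty\lesssim\sigma+L_T(\sigma)\,\smce(\mu).
\end{equation}
Moreover, for every sequential task, every policy $\rho^*$ that is trusting for $z$, and every policy $\rho$,
\begin{equation}\label{eq:regret}
\E\ell(\rho^*,z,y)-\E\ell(\rho,z',y')\lesssim\sigma+L_T(\sigma)\bigl(\smce(\mu)+W(\mu,\nu)\bigr).
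\end{equation}
\end{theorem}

Both parts matter. Without \eqref{eq:move}, we could smooth $p_1$ and repeat it forever.

For $T=1$, a calibrated benchmark need not be smoothed \cite{HWY25,GSTT26}. For streams it must be. Suppose that $y$ is a fair bit, $p_1=1/2$, and $p_2$ is equally likely to be $y$ or $1/2$. In round $1$, the decision maker either pays $1/4$ or commits to guessing $y$ in round $2$ under the 0-1 loss. The best expected loss is $1/4$. Now let $q_1=1/2\pm\eps$ whenever $y$ is about to be revealed, with the sign chosen so that $q$ is calibrated, and let $q$ agree with $p$ otherwise. A user of $q$ has expected loss $1/8$.

The smoothing rule rests on the fact that a bounded martingale makes about $N=\sigma^{-2}$ moves of size $\sigma$, however long it runs. So we keep publishing an old value until the stream drifts away from it, and we randomize both the time and the value of each update. One update has sensitivity about $\log(T/N)/\sigma$. With private randomness, these sensitivities add in squares, which gives $L_T(\sigma)$. This design is borrowed from differential privacy: it combines the sparse vector technique \cite{DNRRV09}, its use for slowly changing outputs \cite{DNPR10}, and advanced composition \cite{DRV10}.

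The new difficulty is that $p$ is not a martingale and may oscillate far more than $N$ times. We double the scale after every $N$ updates, which makes the rule stable on all inputs. We then use this stability at every scale to prove that a smoothly calibrated stream rarely oscillates. The regret bound follows by loss outcome indistinguishability \cite{GHKRW23}, as in \cite{GSTT26}.

\subsection{Upper Distance to Calibration}

\begin{theorem}\label{thm:dist}
If $\smce(\mu)\log(2T)\le\eta$ for some $\eta\in(0,1]$, then
\[
\rce(\mu)\lesssim\bigl(\eta\log(2/\eta)\bigr)^{1/3}
\qquad\text{and}\qquad
\uce(\mu)\lesssim\bigl(\eta\log(2/\eta)\bigr)^{1/4}.
\]
\end{theorem}

The calibrated stream is the posterior mean of $y$ given the smoothed history. To make it deterministic we fix the seed, just as one fixes the shift of a random grid when $T=1$. For one forecast this costs nothing. For streams, it makes the $N$ sensitivities add linearly, which changes the exponent.

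\subsection{Tightness}

\begin{theorem}\label{thm:lower}
There are constants $c,C,T_0>0$ such that the following holds for all $\sigma\in(0,c]$.
\begin{enumerate}
\item[(a)] For every $T\ge T_0$ there is a finitely supported $\mu$ with $\lce(\mu)\le C\sigma/L_T(\sigma)$ such that every online post-processing $z$ of $p$ satisfies
\begin{equation}\label{eq:lower}
\E\|z-p\|_\infty+\E\bigl(\E[y\mid z]-z_T\bigr)^2\ge c\sigma.
\end{equation}
\item[(b)] For every $T\ge\sigma^{-5}$ there is a finitely supported $\mu$ with $\lce(\mu)\le C\sigma^4/\log T$ such that every deterministic online post-processing satisfies \eqref{eq:lower}.
\end{enumerate}
In both parts the post-processing may depend on $\mu$.
\end{theorem}

The second term of \eqref{eq:lower} is the regret in \eqref{eq:regret} for the squared loss in round $T$, with $\nu=\mu$ and the best $\rho$. Given $\eps$, apply part (a) with the largest $\sigma\le c$ for which $2C\sigma/L_T(\sigma)\le\eps$. Either $\sigma=c$ or equality holds. So for $T\ge T_0$, the best guarantee on movement plus regret at smooth calibration error $\eps$ is
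\[
\Theta\Bigl(\min\Bigl\{1,\ \inf_{0<\sigma\le1}\bigl(\sigma+L_T(\sigma)\eps\bigr)\Bigr\}\Bigr),
\]
which is the cost stated in the introduction. Part (b) applies to each value of a seed, so it also covers rules whose randomness is public, such as random bucketing.

In the hard instance, the stream first makes $N$ slow climbs of height $\sigma$. A rule that follows the stream online must announce each climb at some time. We show that this time betrays perturbations of relative size about $1/\log(T/N)$. This step is an average-case, total variation counterpart of the privacy lower bound for threshold monitoring in \cite{CLNSS24}, with a different notion of neighboring inputs and a different proof.

A hidden sign is spread thinly over the $N$ climbs, and it can be recovered with a key. In part (a), recovery uses a correlation statistic in the style of tracing attacks \cite{DSSUV15}. The stream then \emph{publishes the key} through the timing of its later moves, when it is too late to hide anything. This is why knowing $\mu$ does not help. Finally, the sign affects the label only on a rare event that is announced in the last round, which keeps the lower distance small.

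\subsection{Estimating the True Distance}

\begin{corollary}\label{cor:est}
There are constants $c,C>0$ such that the following holds. Let $\eps>0$ be sufficiently small, let $T\ge\eps^{-2}$, and put $\eta=\min\{1,\eps\log T\}$.
\begin{enumerate}
\item[(i)] Among stream PLDs with $\lce\le\eps$, some have $\rce\ge c\eta^{1/3}$ and some have $\uce\ge c\eta^{1/4}$.
\item[(ii)] No number of samples of $(p,y)$ distinguishes $\dce\le\eps$ from $\dce\ge c\eta^{1/4}$.
\item[(iii)] With $T^{O(\eps^{-2}\log(1/\eps))}$ samples of $(p,y)$, one can distinguish $\dce\le\eps$ from $\dce\ge C(\eta\log(2/\eta))^{1/4}$ with probability $2/3$.
\end{enumerate}
\end{corollary}

We do not know whether the factor $\log(2/\eta)$ in Theorem~\ref{thm:dist} is needed, and we do not claim that the sample size in (iii) is optimal.

\section{Omniprediction From Smooth Calibration}

In this section we prove Theorem~\ref{thm:omni}. We first isolate the property of noise that we need.

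\begin{definition}[Stability]
An online post-processing $\kappa$ is \emph{$L$-stable} if for all $p,q$, the laws of $\kappa(p,\omega)$ and $\kappa(q,\omega)$ are within $L\|p-q\|_\infty$ in total variation. It is \emph{publicly $L$-stable} if $\Pr_\omega[\kappa(p,\omega)\ne\kappa(q,\omega)]\le L\|p-q\|_\infty$ for all $p,q$. The \emph{view} $\mathcal F_t$ in round $t$ is $z_{\le t}$ in the first case and $(\omega,z_{\le t})$ in the second.
\end{definition}

\begin{lemma}\label{lem:oi}
Let $\kappa$ be $L$-stable or publicly $L$-stable with $L\ge1$, and let $(p,y)\sim\mu$. If $g_t$ is a function of the view $\mathcal F_t$ and $\sum_t|g_t|\le1$ identically, then
\begin{equation}\label{eq:oi}
\Bigl|\E\sum_tg_t\,(y-p_t)\Bigr|\le2L\,\smce(\mu).
\end{equation}
Consequently, the bias $\beta_t=\E[y-p_t\mid\mathcal F_t]$ satisfies
\begin{equation}\label{eq:weak}
\Pr\bigl[\max_t|\beta_t|\ge x\bigr]\le2L\,\smce(\mu)/x\qquad\text{for all }x>0.
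\end{equation}
\end{lemma}

\begin{proof}
Let $w_t(p)$ be the average of $g_t$ over the seed when the input is $p$. Then $w$ is online, $\|w(p)\|_1\le1$, and stability gives $\|w(p)-w(q)\|_1\le2L\|p-q\|_\infty$. So $\pm w/(2L)$ are admissible tests, which proves \eqref{eq:oi}. For \eqref{eq:weak}, let $g_t=\mathrm{sign}(\beta_t)$ in the first round with $|\beta_t|\ge x$, and $g_t=0$ in all other rounds.
\end{proof}

\subsection{The Smoothing Rule}

To \emph{round $x$ at scale $s$}, output each $g\in s\mathbb Z$ with probability $c_g(x)^2$, where
\[
c_g(x)=\cos\Bigl(\frac\pi2\min\Bigl\{1,\frac{|x-g|}s\Bigr\}\Bigr).
\]
Only the two grid points around $x$ can occur. For $x$ off the grid,
\begin{equation}\label{eq:round}
\sum_gc_g(x)^2=1,\qquad\sum_gc_g'(x)^2=\Bigl(\frac{\pi}{2s}\Bigr)^2.
\end{equation}
We sample by applying the inverse distribution function to a uniform variable. If $x$ and $x'$ are rounded with the same variable, the results differ with probability at most $\pi|x-x'|/(2s)$. Indeed, as $x$ moves, the distribution function changes at one grid point at a time, at rate at most $\pi/(2s)$.

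Let $\sigma\le1$ be a power of two and let $N\le T$ be a positive integer. Put
\[
\Lambda=\ln(1+T/N),\qquad\vartheta(u)=\frac{\pi N}{2T}\Bigl(e^{\Lambda[u]_0^1}-1\Bigr).
\]
The angle $\vartheta$ rises from $0$ at $u=0$ to $\pi/2$ at $u=1$. Since $\vartheta\le\frac\pi2\sin\vartheta$ on this range,
\begin{equation}\label{eq:theta}
0\le\vartheta'\le\frac\pi2\Lambda\bigl(\sin\vartheta+N/T\bigr).
\end{equation}

\begin{definition}[The rule $\Lazy(\sigma,N)$]
Start from $z_0=0$. In round $t$, let $j$ be the number of updates so far, and let $s_t=\sigma2^{\lfloor j/N\rfloor}$. With probability
\[
h_t=\sin^2\vartheta\Bigl(\frac{|p_t-z_{t-1}|}{s_t}-3\Bigr),
\]
\emph{update} by setting $z_t$ to a rounding of $p_t$ at scale $s_t$. Otherwise set $z_t=z_{t-1}$. The seed holds two independent uniform variables per round. One is compared with $h_t$ and the other is used for rounding.
\end{definition}

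An update requires $|p_t-z_{t-1}|>3s_t$. In that case $s_t<1/3$, so the grid contains $0$ and $1$, and $z_t\in[0,1]$. An update is certain when $|p_t-z_{t-1}|\ge4s_t$. Thus
\begin{equation}\label{eq:acc}
|z_t-p_t|\le4s_t\ \text{ always;}\qquad |z_t-p_t|\le s_t\ \text{ and }\ |z_t-z_{t-1}|>2s_t\ \text{ at an update.}
\end{equation}
In particular, the updates can be read off from $z$, and $s_t$ is determined by $z_{<t}$. There are at most $N$ updates at each scale. So for every input and for $r\in\{1,2\}$,
\begin{equation}\label{eq:budget}
\E\sum_t\frac{h_t+N/T}{s_t^r}\le\sum_{k\ge0}\frac N{(2^k\sigma)^r}+\frac N{\sigma^r}\le\frac{3N}{\sigma^r}.
\end{equation}

\begin{lemma}\label{lem:stable}
$\Lazy(\sigma,N)$ is $O(\Lambda\sqrt N/\sigma)$-stable and publicly $O(\Lambda N/\sigma)$-stable. The rule that rounds each $p_t$ independently at scale $\sigma$ is $O(\sqrt T/\sigma)$-stable and publicly $O(T/\sigma)$-stable.
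\end{lemma}

\begin{proof}
Let $\delta=\|p-q\|_\infty$. Given $z_{<t}$, write the probability that $z_t=g$ as $a_{t,g}^2$. Here $a_{t,g}=\cos\vartheta$ for $g=z_{t-1}$, and $a_{t,g}=\sin\vartheta\cdot c_g(p_t)$ for the other grid points. These are continuous, piecewise smooth functions of $p_t$.

Move the input along the segment from $p$ to $q$ in unit time, and denote derivatives by dots. At all but finitely many points of the segment, \eqref{eq:round} and \eqref{eq:theta} give
\[
\sum_ga_{t,g}\dot a_{t,g}=0,\qquad
\sum_g\dot a_{t,g}^2\le\frac{\delta^2}{s_t^2}\Bigl(\vartheta'^2+\frac{\pi^2}4h_t\Bigr)\lesssim\delta^2\Lambda^2\,\frac{h_t+N/T}{s_t^2}.
\]
The probability of an output $z$ is $P(z)=\prod_ta_{t,z_t}^2$. By the first identity, the terms $\dot a_{t,z_t}/a_{t,z_t}$ are martingale differences under $P$. Hence, by \eqref{eq:budget},
\[
\sum_z|\dot P(z)|=2\E\Bigl|\sum_t\frac{\dot a_{t,z_t}}{a_{t,z_t}}\Bigr|
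\le2\Bigl(\E\sum_t\sum_g\dot a_{t,g}^2\Bigr)^{1/2}\lesssim\frac{\delta\Lambda\sqrt N}\sigma.
\]
Integrating along the segment proves stability.

For public stability we may assume $\delta\le\sigma/(\pi\Lambda)$, since the claim is trivial otherwise. By \eqref{eq:theta}, $\ln(h_t+N/T)$ is a $(\pi\Lambda/s_t)$-Lipschitz function of $p_t$. So replacing $p_t$ by $q_t$ changes $h_t$ by at most $2\pi\Lambda\delta(h_t+N/T)/s_t$. Run the rule on $p$ and on $q$ with the same seed. If the runs agree before round $t$, they separate in that round with probability at most
\[
2\pi\Lambda\delta\,\frac{h_t+N/T}{s_t}+h_t\,\frac{\pi\delta}{2s_t},
\]
where $h_t$ and $s_t$ belong to the run on $p$. Now sum over $t$ and use \eqref{eq:budget}.

For independent rounding, the same two arguments apply. Each round contributes at most $(\pi\delta/2\sigma)^2$ in the first and $\pi\delta/(2\sigma)$ in the second.
\end{proof}

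\subsection{Smoothly Calibrated Streams Rarely Oscillate}

It remains to show that the scale seldom grows. Define
\[
\osc_N(p)=\max_{t_0<\dots<t_N}\ \min_{1\le i\le N}|p_{t_i}-p_{t_{i-1}}|,
\]
with the value $0$ if $T\le N$.

\begin{lemma}\label{lem:scale}
Every run of $\Lazy(\sigma,N)$ has $s_T\le\max\{2\sigma,\osc_N(p)\}$.
\end{lemma}

\begin{proof}
If $u<u'$ are consecutive update times, then $|p_{u'}-p_u|>3s_{u'}-s_u\ge2s_{u'}$. Suppose $s_T\ge4\sigma$. Then there were $N$ updates at scale $s_T/2$, and at least one before them. These $N+1$ times show that $\osc_N(p)\ge s_T$.
\end{proof}

\begin{lemma}\label{lem:osc}
For $2\le N\le T$ and $(p,y)\sim\mu$,
\[
\E\osc_N(p)\lesssim\bigl(1/N+\Lambda\sqrt N\,\smce(\mu)\bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Fix any power of two $s\le1$, and let $z$ be the output of $\Lazy(s,N)$. Let $m_t=\E[y\mid z_{\le t}]$ and $\beta_t=\E[y-p_t\mid z_{\le t}]$. Let $u_j$ be the time of the $j$th update, or $T$ if there is none. Since $m$ is a martingale in $[0,1]$ and the $u_j$ are stopping times, the sum $Q=\sum_{j<N}(m_{u_{j+1}}-m_{u_j})^2$ has mean at most $1$.

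Suppose $\osc_N(p)>8s$. Then there are at least $N$ updates. If there were fewer, the scale would stay at $s$, and \eqref{eq:acc} would force $z$ to change during each of the $N$ oscillations, a contradiction.

The first $N$ updates publish multiples of $s$, so consecutive ones differ by at least $3s$. At these times, \eqref{eq:acc} gives $|m_t-z_t|\le s+|\beta_t|$. So if $\max_t|\beta_t|<s/4$, then $m$ moves by at least $s/2$ between consecutive updates, and $Q\ge(N-1)s^2/4$. By Markov's inequality, \eqref{eq:weak} and Lemma~\ref{lem:stable},
\[
\Pr[\osc_N(p)>8s]\lesssim\frac{1/N+\Lambda\sqrt N\,\smce(\mu)}{s^2}.
\]
This holds for every power of two $s\le1$, and integrating the tail proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:omni}}

Halving $\sigma$ changes $L_T(\sigma)$ by a factor of at most $4$, so we may assume that $\sigma\le1/2$ is a power of two. If $T>\sigma^{-2}$, let $\Sm_\sigma=\Lazy(\sigma,\sigma^{-2})$. Otherwise let $\Sm_\sigma$ round each forecast independently at scale $\sigma$, and put $s_t=\sigma$.

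By Lemma~\ref{lem:stable}, $\Sm_\sigma$ is $O(L_T(\sigma))$-stable and publicly $O(\log(2T)/\sigma^3)$-stable. Write $\eps=\smce(\mu)$. In the lazy case, Lemmas~\ref{lem:scale} and~\ref{lem:osc} give $\E s_T\lesssim\sigma+\sqrt{\Lambda\eps/\sigma}\lesssim\sigma+\Lambda\eps/\sigma^2$. So in both cases
\begin{equation}\label{eq:scale}
\E s_T\lesssim\sigma+L_T(\sigma)\eps.
\end{equation}
Since $\|z-p\|_\infty\le4s_T$, this proves \eqref{eq:move}.

Now fix a task and any policy $\rho$. Let $g_t$ be its loss in round $t$ when $y=1$ minus its loss in round $t$ when $y=0$. Then $g_t$ is a function of $z_{\le t}$, we have $\sum_t|g_t|\le2$, and
\[
\ell(\rho,z,y)-\hat\ell(\rho,z)=\sum_tg_t(y-p_t)+\sum_tg_t(p_t-z_t).
\]
By \eqref{eq:oi} and \eqref{eq:move}, the mean of the right side is $O(\sigma+L_T(\sigma)\eps)$ in absolute value. The same holds for $\rho^*$, which minimizes the expected forecast loss. Therefore
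\[
\E\ell(\rho^*,z,y)\le\E\ell(\rho,z,y)+O(\sigma+L_T(\sigma)\eps).
\]
Finally, stability makes $(p,y)\mapsto\E_\omega\ell(\rho,\Sm_\sigma(p),y)$ an $O(L_T(\sigma))$-Lipschitz function. Its means under $\mu$ and $\nu$ thus differ by $O(L_T(\sigma)W(\mu,\nu))$. This proves \eqref{eq:regret}. \qed

\section{Smooth Calibration Error Bounds the Upper Distance}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
Run $\Sm_\sigma$ for a power of two $\sigma\le1/2$, and let $m_t=\E[y\mid\mathcal F_t]$. We treat the two views together.
\begin{itemize}
\item If the view is $z_{\le t}$, then $m$ is a calibrated online post-processing of $p$. Set $k=3$.
\item If the view is $(\omega,z_{\le t})$, then for almost every $\omega$, the stream $m$ is a calibrated deterministic online post-processing of $p$. Some such $\omega$ does at least as well as the average. Set $k=4$.
\end{itemize}
In either case it suffices to bound $\E\|m-p\|_\infty$, and the stability constant is $O(\log(2T)/\sigma^{k-1})$.

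Both $p_t$ and $\E[p_t\mid\mathcal F_t]$ lie within $4s_t$ of $z_t$, because $z_t$ and $s_t$ are determined by the view. Hence $|m_t-p_t|\le|\beta_t|+8s_t$. Integrating \eqref{eq:weak} over $x\in[\sigma,1]$ and using \eqref{eq:scale}, we get
\[
\E\|m-p\|_\infty\le\E\max_t|\beta_t|+8\E s_T\lesssim\sigma+\frac{\eta\log(1/\sigma)}{\sigma^{k-1}}.
\]
Choose $\sigma$ within a constant factor of $(\eta\log(2/\eta))^{1/k}$.
\end{proof}

\section{Tightness of the Bounds}

In this section we prove Theorem~\ref{thm:lower}. One construction serves for both parts.

\subsection{The Time of an Alarm Leaks Information}

Fix an integer $K\ge1$, and put $X=2^{K+4}$ and $M=100X$. Draw a \emph{deadline} $\theta$ uniformly from $\{M+1,\dots,2M\}$. For $j=0,\dots,K-1$, draw $D_j$ independently and uniformly from the real interval $[2^j,17\cdot2^j]$. Define the \emph{ramp} $f$ by
\[
a_j=2^j\Bigl\lfloor\frac{\theta-D_j}{2^j}\Bigr\rfloor,\qquad f(t)=\frac1K\,\bigl|\{j:a_j\le t\}\bigr|\qquad(1\le t\le2M).
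\]
Let $f^0,f^1$ be two independent ramps with the same deadline. Since $2^j\le\theta-a_j<18\cdot2^j$, we have the following.
\begin{itemize}
\item A ramp is nondecreasing. It equals $0$ for $t\le\theta-X$ and $1$ for $t\ge\theta-1$.
\item Given $\theta$ and $t$, the event $a_j\le t$ is undetermined for at most five $j$. So $\|f^0-f^1\|_\infty\le5/K$.
\item Given $\theta$, each $a_j$ takes at most $17$ values. So the pair $(f^0,f^1)$ takes $2^{O(K)}$ values.
\end{itemize}
An \emph{alarm} is a randomized rule $A$ that reads a ramp online and stops at a time $A(f)\in[2M]\cup\{\infty\}$.

\begin{lemma}\label{lem:alarm}
If $\Pr[\theta-X<A(f)<\theta]\ge0.9$, then
\[
\E_{f^0,f^1}\tv\bigl(A(f^0),A(f^1)\bigr)\ge c_0:=2^{-14},
\]
where the total variation distance is over the randomness of $A$.
\end{lemma}

\begin{proof}
The idea is that an alarm cannot tell whether the deadline is $x$ or $2x$ rounds away, and that there are twice as many deadlines of the second kind.

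Fix $t\in I=\{M,\dots,2M-2X\}$ and integers $1\le x\le x'<2X$ with $x'\le3x$. We claim that ramps with deadlines $t+x$ and $t+x'$ can be coupled to agree up to time $t$ with probability at least $\gamma=2^{-11}$. It is enough that for each $j$, either $a_j=a_j'$ or both exceed $t$. We couple the indices $j$ independently.
\begin{itemize}
\item If $2^j\ge x/4$, then $\theta-D_j$ and $\theta'-D_j'$ can be made equal with probability at least $1-x/(8\cdot2^j)$. The product of these probabilities is at least $\prod_{i\ge1}(1-2^{-i})>1/4$.
\item At most three indices have $x/18<2^j<x/4$. For these, take $D_j=D_j'$. With probability $1/8$ we have $D_j\le3\cdot2^j$, and then $a_j,a_j'>t$.
\item If $2^j\le x/18$, then $a_j,a_j'>t$ always.
\end{itemize}
This proves the claim.

Let $P_t(f)=\Pr[A(f)=t\mid f]$, which depends only on $f(1),\dots,f(t)$. Put
\[
\phi_t(x)=\E[P_t(f)\mid\theta=t+x],\qquad\psi_t(x)=\E\bigl[\,|P_t(f)-\phi_t(x)|\ \big|\ \theta=t+x\bigr].
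\]
The coupling gives $\gamma|\phi_t(x)-\phi_t(x')|\le\psi_t(x)+\psi_t(x')$. Sum this over $1\le x<X$ and $x'\in\{2x,2x+1\}$. After cancelling one copy of $\sum_{x<X}\phi_t(x)$, we obtain
\[
\sum_{1\le x<X}\phi_t(x)\le\sum_{X\le x<2X}\phi_t(x)+\frac3\gamma\sum_{1\le x<2X}\psi_t(x).
\]
Now sum over $t\in I$ and divide by $M$. The left side becomes $\Pr[A(f)\in I,\ 0<\theta-A(f)<X]$, which is at least $0.9-3X/M=0.87$. The first term on the right is at most $\Pr[\theta-A(f)\ge X]\le0.1$. By Jensen's inequality, the last term is at most
\[
\frac3\gamma\E\sum_t|P_t(f^0)-P_t(f^1)|\le\frac6\gamma\E\tv\bigl(A(f^0),A(f^1)\bigr).
\]
The expected distance is therefore at least $0.77\gamma/6\ge c_0$.
\end{proof}

\subsection{The Hard Distribution}

Let $\sigma\le1/100$ and let $N\ge2$ be an integer. Put $n=\lceil\sqrt N\,\rceil$ for part (a) and $n=N$ for part (b). Draw the following independently:
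\begin{itemize}
\item uniform signs $Y,r\in\{\pm1\}$ and a flag $B\sim\Ber(\sigma)$;
\item for each $i\in[N]$, a triple $(\theta_i,f_i^0,f_i^1)$ as above, a uniform \emph{position} $v_i\in[3n]$, a uniform $U_i\in[0,1]$, and uniform signs $\xi_i,r_i$.
\end{itemize}
A position $v$ selects the ramp
\[
F_i^v=(1-\lambda(v))f_i^0+\lambda(v)f_i^1,\qquad\lambda(v)=[(v-n)/n]_0^1.
\]
Thus $F_i^v=f_i^0$ for $v\le n$, $F_i^v=f_i^1$ for $v\ge2n$, and $\|F_i^v-F_i^{v+1}\|_\infty\le5/(nK)$. We say that phase $i$ \emph{survives} if $U_i\le1/2$. The hidden sign $Y$ shifts the positions of the surviving phases:
\[
\tilde v_i=\begin{cases}[v_i+\xi_iY]_1^{3n}&\text{if phase $i$ survives,}\\ v_i&\text{otherwise.}\end{cases}
\]
A clipped step in a random direction preserves the uniform distribution on $[3n]$. So $\tilde v_i$ is uniform, and it is independent of $(Y,U_i)$ and of the ramps.

The stream $p$ starts at level $1/2$ and has three stages.
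\begin{enumerate}
\item \textbf{Climbs.} There are $N$ phases of $2M$ rounds each. Suppose phase $i$ starts at level $b$, and write $F=F_i^{\tilde v_i}$. In round $t$ of the phase, the forecast is
\begin{equation}\label{eq:climb}
b-\sigma+\sigma\,(1+F(t))\,\ind\Bigl[U_i\le\frac1{1+F(t)}\Bigr].
\end{equation}
A surviving phase follows $b+\sigma F$ all the way to $b+\sigma$. Any other phase drops to $b-\sigma$ in some round $k_i$ and stays there. Put $k_i=\infty$ if the phase survives.
\item \textbf{Keys.} The \emph{key} $J_i$ is $(f_i^0,f_i^1,\xi_i,k_i)$. In part (b) it also includes $v_i$. The keys do not depend on $Y$. Number the possible keys $1,\dots,R$. This stage has $N$ phases of $R$ rounds each. In the $i$th, the forecast is constant except for a jump of $r_i\sigma$ in round $J_i$.
\item \textbf{Flag.} The forecast stays constant through round $T-1$, and $p_T=p_{T-1}+Br/10$.
\end{enumerate}
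The label is $y\sim\Ber(p_T+BY/10)$.

To keep everything in $[0,1]$, we \emph{freeze} the stream through round $T-1$ as soon as a phase ends outside $[0.4,0.6]$. The levels at the ends of the $2N$ phases form a fair random walk with steps $\pm\sigma$. By Kolmogorov's inequality,
\begin{equation}\label{eq:freeze}
\Pr[\text{the stream freezes}]\le200N\sigma^2.
\end{equation}
For an absolute constant $C_0\ge1$, the construction fits in $T$ rounds whenever
\begin{equation}\label{eq:length}
T\ge N2^{C_0K}\ \text{ in part (a)},\qquad T\ge N^22^{C_0K}\ \text{ in part (b)}.
\end{equation}
Let $\mu$ be the law of $(p,y)$. It has finite support.

\begin{lemma}\label{lem:close}
$\lce(\mu)\le5\sigma^2/(nK)$.
\end{lemma}

\begin{proof}
If $B=0$, let $q=p$. If $B=1$, build $q$ like $p$ but with $v_i$ in place of $\tilde v_i$. The two streams differ only inside surviving climbs, so $\|p-q\|_\infty\le5\sigma B/(nK)$. Mixtures of calibrated PLDs are calibrated, so it suffices to check that $(q,y)$ is calibrated given each value of $B$.

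For a fixed ramp $F$ and uniform $U_i$, the process \eqref{eq:climb} is a martingale started at $b$. For either value of $B$, the ramps used by $q$ are independent of the $U_i$. So the first stage is a martingale. The later jumps have fresh fair signs, so they have mean zero given the past and all the keys. Freezing is optional stopping. Hence $q$ is a martingale.

If $B=0$, then $y\sim\Ber(q_T)$ given $q$. If $B=1$, then $Y$ is independent of $q$, so again $\E[y\mid q]=q_T$.
\end{proof}

\subsection{Recovering the Hidden Sign}

Fix an online post-processing $z$ of $p$, deterministic in part (b). Let $\mathcal E$ be the event that the stream does not freeze and that $|z_t-p_t|\le\sigma/10$ for all $t<T$.

\begin{lemma}\label{lem:decode}
There is an absolute constant $c_1\in(0,1/60]$ such that if $\Pr[\mathcal E]\ge1-c_1$, then some function $\hat Y\in[-1,1]$ of $z_{<T}$ has $\E[Y\hat Y]\ge c_1$.
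\end{lemma}

\begin{proof}
On $\mathcal E$, the keys can be read from $z$: the key $J_i$ is the only round of its phase in which $z$ moves by more than $\sigma/2$. So it suffices to find a function of the keys and the first-stage output, with values in $[-1,1]$, whose correlation with $Y$ is at least $3c_1$. Replacing the true keys by the ones read from $z$ then loses at most $2c_1$.

Let $\tau_i$ be the first round of climb $i$ in which $z$ exceeds its value in the first round of that climb by more than $\sigma/2$, or $\infty$ if there is none. If $\mathcal E$ holds and phase $i$ survives, then $\theta_i-X<\tau_i<\theta_i$.

Let $A_i(F)$ be the value that $\tau_i$ would take if phase $i$ survived and used the ramp $F$. This is an alarm. Its randomness consists of the seed, the sign $Y$, and the variables of the earlier climbs. This randomness, the triple $(\theta_i,f_i^0,f_i^1)$, and the pair $(U_i,\tilde v_i)$ are mutually independent.

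With probability $1/6$, phase $i$ survives and $\tilde v_i\le n$, in which case $\tau_i=A_i(f_i^0)$. So $A_i(f_i^0)$ falls outside $(\theta_i-X,\theta_i)$ with probability at most $6c_1\le0.1$. By Lemma~\ref{lem:alarm}, there is a set of times $S_i$, depending on $(f_i^0,f_i^1)$, such that
\begin{equation}\label{eq:test}
\Pr[A_i(f_i^1)\in S_i]-\Pr[A_i(f_i^0)\in S_i]\ge c_0.
\end{equation}

\paragraph{Part (a).} Let $G_i$ indicate that phase $i$ survives and $\tau_i\in S_i$, and let $Z=N^{-1/2}\sum_i\xi_iG_i$. This is a function of the keys and the first-stage output. With $\zeta_i=\xi_iY$, we have $YZ=N^{-1/2}\sum_i\zeta_iG_i$.

Condition on the seed and on all of $(f_i^0,f_i^1,U_i,\tilde v_i)$, which together determine every $G_i$. The signs $\zeta_i$ remain independent. In a surviving phase, $\zeta_i$ equals $+1$ if $\tilde v_i=3n$, equals $-1$ if $\tilde v_i=1$, and is uniform otherwise. Surviving with $\tilde v_i=3n$ has probability $1/(6n)$, and so does surviving with $\tilde v_i=1$. By \eqref{eq:test}, for $i\ne j$,
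\[
\E[\zeta_iG_i]\ge\frac{c_0}{6n},\qquad\bigl|\E[\zeta_iG_i\zeta_jG_j]\bigr|\le\frac1{9n^2}.
\]
Since $\sqrt N\le n\le2\sqrt N$, this gives $\E[YZ]\ge c_0/12$ and $\E Z^2\le2$.

Let $a=c_0/48$ and use the estimate $[aZ]_{-1}^1$. Since $[u]_{-1}^1\ge u-u^2$ for all $u$, its correlation with $Y$ is
\[
\E\,[aYZ]_{-1}^1\ge a\E[YZ]-a^2\E Z^2\ge2a^2.
\]

\paragraph{Part (b).} Now the keys determine the first stage of $p$ for each of the two values of $Y$. As the post-processing is deterministic, they determine the two first-stage outputs $z^+$ and $z^-$. If these differ, the actual output reveals $Y$. If they agree, we output $0$. The correlation with $Y$ is $\delta=\Pr[z^+\ne z^-]$.

Let $A_i^\pm$ be the alarm $A_i$ with $Y$ set to $\pm1$, and let $\alpha^\pm(v)=A_i^\pm(F_i^v)$. By \eqref{eq:test}, with probability at least $c_0$, one of the functions $\alpha^+,\alpha^-$ is not constant. So with probability at least $c_0-\delta$, this holds and also $z^+,z^-$ agree before phase $i$. This event is determined by the earlier climbs and $(f_i^0,f_i^1)$.

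We claim that on this event, some $v\in[3n]$ and some sign $\xi$ satisfy
\[
\alpha^+\bigl([v+\xi]_1^{3n}\bigr)\ne\alpha^-\bigl([v-\xi]_1^{3n}\bigr).
\]
Suppose not. Taking $v=1$ gives $\alpha^\pm(2)=\alpha^\mp(1)$. Since $F_i^1=F_i^2$, these four values coincide. The relations $\alpha^\pm(v+1)=\alpha^\mp(v-1)$ for $1<v<3n$ then make both functions constant, a contradiction.

With conditional probability at least $1/(12n)$, phase $i$ survives and $(v_i,\xi_i)$ is such a pair. Then the two alarm times differ, so $z^+$ and $z^-$ first differ in phase $i$. These events are disjoint for different $i$, and $n=N$. Hence $\delta\ge(c_0-\delta)/12$, that is, $\delta\ge c_0/13$.

Both parts hold with $3c_1=\min\{2a^2,c_0/13\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We will choose $N\le N_0:=\lfloor c_1/(400\sigma^2)\rfloor$. We may assume that $\E\|z-p\|_\infty\le c_1\sigma/100$, since otherwise \eqref{eq:lower} holds. By \eqref{eq:freeze} and Markov's inequality, $\Pr[\mathcal E]\ge1-c_1$. Take $\hat Y$ from Lemma~\ref{lem:decode}. Because $z$ is online, the pair $(Y,\hat Y)$ is independent of the flag $B$.

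Let $\hat B=\ind[\,|z_T-z_{T-1}|\ge1/20\,]$. If $\hat B\ne B$, then $\|z-p\|_\infty\ge1/40$. So $\Pr[\hat B\ne B]\le0.4\,c_1\sigma$. The function $w=\hat Y\hat B$ of $z$ satisfies $\E w^2\le2\sigma$ and
\[
\E[w\,(y-z_T)]=\frac{\E[Y\hat YB\hat B]}{10}+\E[w\,(p_T-z_T)]
\ge\frac{c_1\sigma-0.4\,c_1\sigma}{10}-\frac{c_1\sigma}{100}=\frac{c_1\sigma}{20}.
\]
By Cauchy--Schwarz, $\E(\E[y\mid z]-z_T)^2\ge c_1^2\sigma/800$. This proves \eqref{eq:lower}.

It remains to choose $N$ and $K$ subject to \eqref{eq:length}. The choices below have $N\ge2$ and $K\ge1$ once $c$ is small and $T_0$ is large.

For part (a), take $N=\min\{N_0,\lfloor2^{-C_0}T\rfloor\}$ and $K=\lfloor\log(T/N)/C_0\rfloor$. Then $N\gtrsim\min\{\sigma^{-2},T\}$ and $K\gtrsim\max\{1,\log(1+T\sigma^2)\}$. So $nK\gtrsim\sigma L_T(\sigma)$, and Lemma~\ref{lem:close} gives $\lce(\mu)\lesssim\sigma/L_T(\sigma)$.

For part (b), take $N=N_0$ and $K=\lfloor\log T/(5C_0)\rfloor$. This is allowed because $N^2\le\sigma^{-4}\le T^{4/5}$. Lemma~\ref{lem:close} gives $\lce(\mu)\lesssim\sigma^4/\log T$. \qed

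\section{Approximability of the True Distance}

\begin{proof}[Proof of Corollary~\ref{cor:est}]
(i) Apply the two parts of Theorem~\ref{thm:lower} with $\sigma=c'\eta^{1/3}$ and $\sigma=c'\eta^{1/4}$, respectively, for a small constant $c'$. We have $\eta\ge\eps\ge T^{-1/2}$. So for small $\eps$, the first choice satisfies $T\sigma^2\ge\sqrt T$ and the second satisfies $T\ge\sigma^{-5}$. In both cases $\lce(\mu)<\eps$ if $c'$ is small enough. For a calibrated $z$, the second term of \eqref{eq:lower} vanishes, so $\E\|z-p\|_\infty\gtrsim\sigma$.

(ii) Take the second PLD from (i), and a calibrated $q$ with $\E\|p-q\|_\infty\le\eps$. With features $x_t=(p_t,q_t)$, the true distance is at most $\eps$. With features $x_t=p_t$, it equals $\uce(\mu)$. The samples have the same law in both cases.

(iii) Let $\hat\mu$ be the empirical distribution of $k$ samples. The test thresholds $\smce(\hat\mu)$.

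Suppose $\dce\le\eps$, and take a calibrated $\nu$ with $W(\mu,\nu)\le2\eps$. Let $\sigma\in[\eps,2\eps)$ be a power of two, and let $\nu'$ be the result of applying $\Sm_\sigma$ to $\nu$. By \eqref{eq:move}, $W(\nu,\nu')\lesssim\eps$. An output of $\Sm_\sigma$ takes values in $\sigma\mathbb Z$ and changes at most $\sigma^{-2}\log(1/\sigma)$ times. So the support of $\nu'$ has size $Q\le T^{O(\eps^{-2}\log(1/\eps))}$.

Couple the samples from $\mu$ with samples from $\nu'$. The empirical distribution of the latter is within $\sqrt{Q/k}$ of $\nu'$ in expected total variation. By \eqref{eq:chain} and the triangle inequality,
\[
\E\smce(\hat\mu)\le2\E W(\hat\mu,\nu)\lesssim\eps+\sqrt{Q/k}.
\]
For $k\ge Q/\eps^2$, Markov's inequality gives $\smce(\hat\mu)\le C_1\eps$ with probability $2/3$, where $C_1$ is an absolute constant.

Suppose instead that $\dce\ge C(\eta\log(2/\eta))^{1/4}$. If $C$ is large enough, Theorem~\ref{thm:dist} implies $\smce(\mu)>(C_1+2)\eps$. Fix a test $w$ that witnesses this. The variable $\sum_tw_t(p)(y-p_t)$ lies in $[-1,1]$, and $k\ge\eps^{-2}$. By Chebyshev's inequality, its empirical mean exceeds $C_1\eps$ with probability at least $3/4$.
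\end{proof}

\end{document}
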